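# Wide Steps Cannot Replace Deep Chains: A Tight Step Hierarchy for In-Context Learning with Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) demonstrations allow an in-context learner to acquire a hard function by fitting, for each reasoning step, a linear predictor on fixed features. Two steps are known to be exponentially better than one. It is less clear that further steps are ever necessary, because the prompt designer may invent new intermediate results, put many of them in one step, and choose the features freely. We prove that every additional step can help exponentially. For each $k$, there is a family of $2^n$ targets on $O(n)$-bit inputs that has a $(k+1)$-step chain with polynomially many features, while every $k$-step chain with $2^{o(n)}$ features stays at chance, even if it writes $0.99n$ bits. Writing $n$ bits makes every such family trivial in two steps. More generally, for every dependency graph we construct a family and determine, for all $k$ at once, the exponent of the hardest step in its best $k$-step chain. The optimum is attained by scheduling the graph's own intermediate results. The hierarchy also holds for the in-context learning algorithm itself, with real-valued steps and features of unlimited dimension under polynomial norm and Lipschitz bounds.

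## 1. Introduction

Language models learn new tasks more reliably when their demonstrations include intermediate reasoning (Wei et al., 2022). Yang, Li and Wipf (2024) proposed an explanation. They described an in-context learning (ICL) algorithm that fits each step by regression on fixed features and composes the results, and they showed that Transformers can express it. Its error is controlled by the hardest step, so they recommend splitting that step into easier ones.

This recommendation lengthens the chain, and their analysis does not say whether a longer chain is necessary. Their decompositions of parities and DNFs have only two steps: one wide, invented intermediate result, followed by the answer. Their lower bound gives no information once the first step has enough possible predictors. Their experiments with longer chains mask intermediate results of one particular computation, and a different decomposition might have done better. We therefore ask:

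*Can a few wide, freely invented steps always do the work of a deep chain? If not, what does each missing step cost?*

The difficulty is that a lower bound must cover all decompositions and all feature maps. An intermediate result may be an arbitrary hint about the target, and the next feature map may process it with unlimited computation. Polynomially many features can also carry the whole input, so there is no evident information bottleneck. Our contributions are as follows.

- **Section 3: Construct chains from dependency graphs.** We first observe that two steps are very powerful. A polylogarithmic intermediate result and quasipolynomially many features handle every family in $\mathsf{ACC}^0$. We then attach a family to each dependency graph. Its $k$-step schedules give chains with about $2^{G_k}$ features, where $G_k$ is a simple parameter of the graph.

- **Section 4: Prove that no invented chain does better.** With fewer than about $2^{G_k}$ features, every $k$-step chain is at chance, unless it is almost long enough to write out the target. This yields an exponential separation between $k$ and $k+1$ steps for every $k$.

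- **Section 5: Transfer the hierarchy to the ICL algorithm.** With $k+1$ steps, it learns from polynomially many demonstrations. With $k$ steps, its error stays at $1/2-o(1)$ however many demonstrations it receives.

**Section 7** discusses the limitations, chiefly that the hard families are obtained by the probabilistic method.

## 2. Preliminary

**ICL with CoT.** A task is a family $\mathcal P=\{f_\theta:\theta\in\Theta\}$ of functions $\mathcal X\to\{\pm1\}$, where $\Theta=\{\pm1\}^n$ and inputs are uniform on a finite set $\mathcal X$. A $k$-step demonstration is $(x,z_1,\dots,z_k)$ with $z_k=f_\theta(x)$. Thus $k=1$ means no CoT.

Given $N$ demonstrations, Algorithm 1 of Yang et al. (2024) fits predictors
$$h_i(x,z_{<i})=W_i\,\phi_i(x,z_{<i}) \tag{1}$$
by gradient descent (GD) on the squared loss, and runs them in sequence on the query. The maps $\phi_i$ are fixed before $\theta$ is chosen. We use their concatenated form, in which a step sees the input and all earlier steps. The error of the composed predictor $h$ is
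$$\Delta(\mathcal P,h)=\max_\theta\ \mathbb E\left[\tfrac12\,(h(x)-f_\theta(x))^2\right],$$
where the expectation covers the demonstrations and the query. Always predicting $0$ has error $1/2$.

**Chains.** To measure how much a chain writes, we first work with discrete steps.

**Definition 2.1.** A *$(k,L,K)$-chain* consists of

- step lengths $\ell_1,\dots,\ell_{k-1}\ge0$ with sum at most $L$, and $\ell_k=1$;
- arbitrary feature maps $\phi_i(x,z_{<i})\in\mathbb R^K$ that do not depend on $\theta$;
- arbitrary weights $W_{i,u}(\theta)\in\mathbb R^K$ for $u\in\{\pm1\}^{\ell_i}$.

On target $\theta$ and input $x$, it computes
$$z_i=\operatorname*{argmax}_{u\in\{\pm1\}^{\ell_i}}\ \langle W_{i,u}(\theta),\phi_i(x,z_{<i})\rangle ,\qquad i=1,\dots,k, \tag{2}$$
with ties broken lexicographically. Its *correlation* is $\mathbb E[z_kf_\theta(x)]$ for uniform $\theta$ and $x$. It is *exact* if the correlation is $1$.

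There is no restriction on norms, precision, or how the weights are found. One step can output many linear threshold or multiclass predictions in parallel. It can also perform the regression (1) and round to the nearest point of a codebook $\{c_u\}$. Indeed, this maximizes $2\langle c_u,W_i\phi_i\rangle-\|c_u\|^2$, which needs only one extra constant feature.

**The Hardest Step.** We measure the hardness of a step by its number of features. Let $K^*(k,L)$ be the least $K$ for which $\mathcal P$ has an exact $(k,L,K)$-chain. This is the hardest step of the best decomposition with $k$ steps and $L$ written bits. Logarithms are in base 2.

## 3. Chains from Dependency Graphs

### 3.1. The Power of Two Steps

An invented step can be much better than the computation that defines the target.

**Proposition 3.1.** *(a) Every family has an exact $(2,n,1)$-chain.*

*(b) Suppose $x$ has $n^{O(1)}$ bits and $(\theta,x)\mapsto f_\theta(x)$ has polynomial-size $\mathsf{ACC}^0$ circuits. Then the family has an exact two-step chain with $L=(\log n)^{O(1)}$ and $K=2^{(\log n)^{O(1)}}$.*

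In (a), the first step simply writes $\theta$. Part (b) is a direct consequence of Beigel and Tarui (1994). It covers parities and DNFs, so neither can demonstrate an exponential benefit from a third step.

### 3.2. Schedules and Their Cost

A *dependency graph* is a directed acyclic graph $V$ with at least two nodes and a unique sink $o$. The sink represents the answer. Every other node $v$ represents an intermediate result of $w_v\ge1$ bits. Let $\mathrm{An}(v)$ be the set of strict ancestors of $v$, and put
$$w(S)=\sum_{v\in S}w_v,\qquad R=w(V\setminus\{o\}),\qquad w_{\min}=\min_{v\ne o}w_v .$$
Throughout, $n$ exceeds an absolute constant and $3R+10\log n\le n$.

A set of nodes is *closed* if it contains the ancestors of its members. A *$k$-step schedule* is a sequence of closed sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_k=V$, in which step $i$ produces $S_i\setminus S_{i-1}$. Define
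$$G_k=\min_{\text{schedules}}\ \max_{i\le k}\ \max_{v\in S_i}\ w\big(\mathrm{An}(v)\setminus S_{i-1}\big). \tag{3}$$
The innermost quantity counts the bits on which $v$ depends that are still unwritten when $v$ is produced.

**Our Construction.** Let $s=n^7$, and fix the function $\mathrm{Ext}:\Theta\times[s]\to\{\pm1\}^R$ of Lemma A.1. It is a randomness extractor: for a random seed $\sigma$, the value $\mathrm{Ext}(\theta,\sigma)$ is nearly uniform even when most of the information in $\theta$ has been disclosed.

For $v\ne o$, the *labels* of $v$ are the seeds $\sigma\in[s]$, and $\mathrm{Ext}_v(\theta,\sigma)$ denotes the first $w_v$ bits of $\mathrm{Ext}(\theta,\sigma)$. The labels of $o$ are $\pm1$, and $\mathrm{Ext}_o(\theta,\sigma)=\sigma$.

An *instance* $\tau$ contains, for each node $v$, a table $\tau_v$ assigning a label to every string in $\{\pm1\}^{w(\mathrm{An}(v))}$. We evaluate it in topological order:
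$$y_v=\mathrm{Ext}_v\big(\theta,\tau_v(y_{\mathrm{An}(v)})\big),\qquad f_\theta(\tau)=y_o. \tag{4}$$
Thus earlier results determine which question about $\theta$ is asked next.

Instances are long, so we retain only a list $(\tau^x)$ of them, indexed by $x\in\mathcal X=\{\pm1\}^{8n}$. The family $\mathcal P_V$ is given by $f_\theta(x)=f_\theta(\tau^x)$.

**Theorem 3.2.** *For every list and every $k\ge1$, the family $\mathcal P_V$ has an exact $(k,R,K)$-chain with*
$$K\le 2^{G_k}\,n^{\,8+7G_k/w_{\min}} .$$
*The chain follows a schedule of $V$, and each step satisfies $z_i=W_i(\theta)\phi_i(x,z_{<i})$ exactly.*

The features enumerate the possible values of the unwritten ancestors, and the weights select the value consistent with $\theta$. Appendix A.2 gives the details.

## 4. Optimality of Schedules

### 4.1. Theoretical Results

**Lower Bound.** Our main result is that Theorem 3.2 cannot be substantially improved by any other decomposition.

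**Theorem 4.1.** *For every dependency graph $V$, there is a list $(\tau^x)$ such that, for all $k\ge1$, every $(k,L,K)$-chain with*
$$L\le n-2R-10\log n\qquad\text{and}\qquad K\le 2^{G_k}/n^7 \tag{5}$$
*has correlation at most $1/n$ with $\mathcal P_V$.*

From now on, $\mathcal P_V$ is built from such a list. Combining the two theorems gives the following.

**Corollary 4.2.** *For all $k\ge1$ and $R\le L\le n-2R-10\log n$,*
$$G_k-7\log n\ \le\ \log K^*(k,L)\ \le\ G_k+\Big(8+\frac{7G_k}{w_{\min}}\Big)\log n .$$
*In particular, $\log K^*(k,L)=(1+o(1))\,G_k$ if $G_k>0$ and $w_{\min}/\log n\to\infty$.*

These bounds do not depend on $L$. If $R=o(n)$, raising the length budget from $R$ to $(1-o(1))n$ leaves the leading exponent unchanged. At $L=n$, one feature suffices for every $k\ge2$.

For these families the design rule is precise: **results that do not depend on one another can share a step at additive cost, while each unwritten bit on which a result depends roughly doubles its cost.**

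**Illustrative Example: Sequential Computation.** Let $V$ be a path with $T$ nodes and all widths equal to $w$, where $w/\log n\to\infty$. A step covering $H$ consecutive nodes contributes $(H-1)w$ to (3). For $k<T$ we obtain
$$K^*(k,L)=2^{(1+o(1))(H-1)w},\qquad H=\lceil T/k\rceil .$$
Yang et al. (2024) observed that accuracy falls as the number $H$ of elementary operations in the hardest step grows. For the path family, $H$ determines the exponent even after optimizing over all invented chains.

Taking $T=k+1$ and $w=\lfloor\delta n/(3k)\rfloor$ gives $G_{k+1}=0$ and $G_k=w$. This proves the hierarchy.

**Corollary 4.3.** *Fix $k\ge1$ and $0<\delta<1$. For large $n$, there is a family on $8n$-bit inputs that has an exact $(k+1,\delta n/3,n^8)$-chain, while every $(k,(1-\delta)n,K)$-chain with correlation above $1/n$ has $K=2^{\Omega(n)}$.*

For $k\ge2$, Proposition 3.1(a) shows that $(1-\delta)n$ cannot be replaced by $n$.

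### 4.2. Overview of the Proof

First consider the set of all instances. A chain is a conversation between Alice, who knows the instance and computes features, and Bob, who knows $\theta$ and applies weights. Real feature vectors in $\mathbb R^K$ can pose only $2^{O(nK)}$ different questions to Bob. If a result has many more than $\log K$ unwritten ancestor bits, such a question says almost nothing about the table entry that will be used. Bob's earlier hints do not help Alice locate that entry, because the extractor keeps its address nearly uniform. Consequently, the conversation advances no faster than a greedy schedule.

This argument cannot apply directly to $8n$-bit inputs, since Alice could send the whole input at once. Nor is a union bound over chains on a random list sufficient, since the feature maps can be tailored to each listed instance. We instead optimize the features separately for every instance. The resulting value depends only on the signs of certain minors of the weights. The number of such sign patterns is small enough for a union bound.

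## 5. Consequences for the ICL Algorithm

We now return to the unrounded predictors (1). Call them *$B$-regular* if $\|W_i\|_2\le B$, $\|\phi_i\|_2\le B$, and $\phi_i$ is $B$-Lipschitz in $z_{<i}$. Weight norms and Lipschitz constants also govern the upper bound of Yang et al. (2024). Here the features may have any dimension, including infinite dimension. The *width* of a decomposition is the total number of real coordinates in its intermediate steps.

**Theorem 5.1.** *Fix $k\ge1$. Let $\mathcal P=\mathcal P_V$ for the path with $k+1$ nodes and $w=\lceil\sqrt n\,\rceil$.*

*(a) There is a $(k+1)$-step decomposition of width $kw$, with $n^4$-regular predictors, on which the ICL algorithm with GD run to convergence achieves*
$$\Delta(\mathcal P,h)\le \frac{2(k+1)n^7}{N+1}.$$

*(b) Take any $k$-step decomposition of width $o(n/\log n)$, any feature maps, and any training rule that returns $n^{O(1)}$-regular predictors. For all sufficiently large $n$ and every $N$,*
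$$\Delta(\mathcal P,h)\ge \frac12-\frac2n .$$

The width condition is sharp for $k\ge2$, since width $O(n/\log n)$ suffices to write $\theta$ with polynomially regular predictors.

## 6. Related Work

Intermediate supervision is known to make otherwise hard families learnable (Wies et al., 2023; Malach, 2024; Yang et al., 2024; Joshi et al., 2025). Those separations compare a chain with no chain. Malach (2024) also introduced length complexity, the number of intermediate tokens, and determined it for parities when steps are sparse parities. We count sequential steps separately from length and allow arbitrary features. Li et al. (2026) show that the gradient signal of a simplified Transformer decays exponentially as levels of a given parity decomposition are hidden. Theorem 4.1 covers all decompositions within its length budget and does not depend on the training method.

Other work bounds the steps or layers that a Transformer needs to compute a known function (Chen et al., 2024; Amiri et al., 2025; Barceló et al., 2025). Le et al. (2026) separate $r(n)$ from $r(n)^{1+\epsilon}$ decoding steps for suitable $r(n)\ge n$. These results concern the computational limits of an architecture and are incomparable with ours. In the present model any known function needs only one feature, and the entire cost comes from the target being unknown. To our knowledge, no separation between $k$ and $k+1$ steps was known in this model for $k\ge2$.

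Our proof draws on several established ideas. Round elimination is due to Miltersen et al. (1998), and we follow the information-theoretic approach of Sen and Venkatesh (2008). For paths, our instances are a variant of tree pointer jumping (see Chakrabarti et al., 2008), combined with extractors (Nisan and Zuckerman, 1996). Canonne and Gur (2017) prove an analogous adaptivity hierarchy in property testing. Lemma A.3 is a Shearer-type inequality of the kind used by Ganor et al. (2014). The sampling step is related to Newman (1991) and to the counting lower bounds of Miltersen (1993). Counting real configurations by sign patterns follows Alon et al. (1985) and Goodman and Pollack (1986).

## 7. Limitations and Discussion

The families $\mathcal P_V$ are not explicit, and the feature maps in our upper bounds are not claimed to be efficiently computable. Making the families explicit would require a circuit lower bound. By Proposition 3.1(b), a polynomial-time computable family satisfying Corollary 4.3 for some $k\ge2$ would imply $\mathsf P\not\subseteq\mathsf{ACC}^0$.

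Our hardness measures are feature dimension and norm, for linear steps on fixed features. They are not information-theoretic sample bounds: exhaustive search learns any family of $2^n$ targets to constant error from $O(n)$ examples without CoT. We report no experiments and make no claim about pretrained models. Finally, the theorem supplies one family for each graph, and other families with the same graph may admit shortcuts. Characterizing those families remains open.

# A. Proofs

We write $\mathrm{TV}$ for total variation distance and $U$ for the uniform distribution on the relevant set.

### A.1. Proposition 3.1: Two Steps

For (a), take $\phi_1=1$ and $W_{1,u}(\theta)=\mathbf 1[u=\theta]$. Then take $\phi_2(x,z_1)=f_{z_1}(x)$ and $W_{2,u}=u$.

For (b), the theorem of Beigel and Tarui (1994) gives a representation $f_\theta(x)=g(p(\theta,x))$. Here $g$ is a fixed function, and $p$ is an integer polynomial of degree $(\log n)^{O(1)}$ whose coefficients have magnitude at most $2^{(\log n)^{O(1)}}$. The value of $p$ has polylogarithmically many bits. For each $\theta$, it is a linear combination of quasipolynomially many monomials in $x$. The first step writes this value, and the second uses the single feature $g(z_1)$. ∎

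### A.2. Theorem 3.2: Construction

Take a schedule attaining $G_k$. By moving any final empty steps to the beginning, we may assume $o\notin S_{k-1}$. Step $i<k$ outputs $y_v$ for all $v\in S_i\setminus S_{i-1}$, and step $k$ outputs only $y_o$. At most $R$ intermediate bits are written.

Fix a node $v$ output at step $i$, and let $J=\mathrm{An}(v)\setminus S_{i-1}$. Then $w(J)\le G_k$ and $|J|\le G_k/w_{\min}$. Introduce one feature for each assignment $b\in\{\pm1\}^{w(J)}$ and each tuple of labels $\sigma=(\sigma_u)_{u\in J\cup\{v\}}$. It is the indicator that every table $\tau^x_u$, $u\in J\cup\{v\}$, contains $\sigma_u$ at the address specified by $z_{<i}$ and $b$. This feature does not depend on $\theta$. In the output coordinates of $v$, give it the weight
$$\mathrm{Ext}_v(\theta,\sigma_v)\prod_{u\in J}\mathbf 1[\mathrm{Ext}_u(\theta,\sigma_u)=b_u],$$
and give it weight zero in the other coordinates.

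For each $b$, exactly one $\sigma$ is active. By induction in topological order, the product for that $\sigma$ equals $1$ exactly when $b=y_J$. The weighted sum is therefore $y_v$.

There are at most $n$ nodes, each using at most $2^{G_k}s^{1+G_k/w_{\min}}$ features. Concatenating them gives $z_i=W_i\phi_i$ with the stated dimension. To put this in the form (2), set $W_{i,u}=W_i^\top u$. The score $\langle u,z_i\rangle$ is uniquely maximized at $u=z_i$. ∎

### A.3. Theorem 4.1: Lower Bound

We repeatedly use the following observation. If $\theta$ is uniform on $A$, and $A'$ is the part containing $\theta$ in a partition of $A$ into at most $r$ parts, then
$$\mathbb E\big[1/|A'|\big]\le r/|A|. \tag{6}$$

**Step 1: Unwritten results are nearly uniform.** Put $\varepsilon=n^{-3}$ and $a=n^62^R$. The first lemma is the standard existence argument for strong extractors.

**Lemma A.1.** *There is a function $\mathrm{Ext}:\Theta\times[s]\to\{\pm1\}^R$ such that, for every nonempty $A\subseteq\Theta$ and $\theta$ uniform on $A$,*
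$$\mathbb E_{\sigma\in[s]}\,\mathrm{TV}\big(\mathrm{law}(\mathrm{Ext}(\theta,\sigma)),U\big)\le\varepsilon+a/|A| .$$

*Proof.* Choose all values independently and uniformly. Fix $A$ of size $a$ and a test set $Q\subseteq[s]\times\{\pm1\}^R$. Consider the fraction of pairs in $A\times[s]$ for which $(\sigma,\mathrm{Ext}(\theta,\sigma))\in Q$. By Hoeffding's inequality, it exceeds the density of $Q$ by more than $\varepsilon$ with probability at most $e^{-2\varepsilon^2as}$.

There are at most $2^{na+s2^R}=2^{2\varepsilon^2as}$ pairs $(A,Q)$. Hence some function achieves distance at most $\varepsilon$ for every set of size $a$. Larger sets follow by averaging over their subsets of size $a$. For smaller sets the claim is trivial. ∎

Let $S$ be closed with $o\notin S$. An *$S$-instance* has a table for each $v\notin S$, addressed by the values of $\mathrm{An}(v)\setminus S$, and is evaluated as in (4). A uniform $S$-instance has independent uniform entries.

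Suppose $S'\supseteq S$ is also closed with $o\notin S'$, and let $J=S'\setminus S$. Write $\tau_J$ for the tables of the nodes in $J$. For $b\in\{\pm1\}^{w(J)}$, let $\tau[b]$ be the $S'$-instance obtained by fixing the $J$-coordinates of every remaining address according to $b$. Then $y_J$ is a function of $(\theta,\tau_J)$, and
$$f_\theta(\tau)=f_\theta(\tau[y_J]). \tag{7}$$
If $\tau$ is uniform and $b$ is fixed, then $\tau[b]$ is uniform and independent of $\tau_J$.

**Lemma A.2.** *If $\tau$ is a uniform $S$-instance and $\theta$ is independently uniform on $A$, then*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(y_J\mid\tau_J),U\big)\le |J|\left(\varepsilon+\frac{a\,2^{w(J)}}{|A|}\right).$$

*Proof.* We use induction on $|J|$, the empty case being trivial. Choose $v\in J$ with no ancestor in $J$. Its table is a single seed $\sigma$. Conditionally on $\tau_J$, the triangle inequality gives
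$$\mathrm{TV}(\mathrm{law}(y_J),U)\le \mathrm{TV}(\mathrm{law}(y_v),U)+\mathbb E_{y_v}\mathrm{TV}\big(\mathrm{law}(y_{J\setminus\{v\}}\mid y_v),U\big).$$
The first term has expectation at most $\varepsilon+a/|A|$ by Lemma A.1.

Given $(\sigma,y_v)$, the parameter $\theta$ is uniform on $A'=\{\theta\in A:\mathrm{Ext}_v(\theta,\sigma)=y_v\}$, and $\tau[y_v]$ is an independent uniform $(S\cup\{v\})$-instance. Apply the induction hypothesis to the second term. By (6), $\mathbb E[1/|A'|]\le2^{w_v}/|A|$, which gives the claim. ∎

**Step 2: A short message reveals little about a random restriction.**

**Lemma A.3.** *Let $\xi=(\xi_j)$ be a finite tuple of independent finite random variables, and let $M$ be a function of $\xi$ with at most $2^C$ values. Let $\Lambda$ be an independent random set containing each index with probability at most $p$. Then*
$$\mathbb E_\Lambda\mathbb E_M\,\mathrm{TV}\big(\mathrm{law}(\xi_\Lambda\mid M),\mathrm{law}(\xi_\Lambda)\big)\le\sqrt{pC}.$$

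*Proof.* For fixed $\Lambda$, independence and the chain rule give
$$I(\xi_\Lambda;M)=\sum_{j\in\Lambda}I(\xi_j;M,\xi_{\Lambda\cap[j-1]})\le\sum_{j\in\Lambda}I(\xi_j;M,\xi_{<j})=\sum_{j\in\Lambda}I(\xi_j;M\mid\xi_{<j}).$$
The average over $\Lambda$ is at most $p\,I(\xi;M)\le pC$. Now apply the inequalities of Pinsker and Jensen. ∎

**Step 3: The greedy schedule.** If $G_k=0$, no positive $K$ satisfies (5). Assume therefore that $G:=G_k>0$, and define
$$S_0=\emptyset,\qquad S_i=\{v: w(\mathrm{An}(v)\setminus S_{i-1})<G\},\qquad J_i=S_i\setminus S_{i-1}.$$
These sets are closed and increasing. We have $o\notin S_k$, since otherwise they would form a schedule with value below $G_k$ in (3). Moreover,
$$w(\mathrm{An}(v)\cap J_i)\ge G\qquad\text{for every }v\notin S_i. \tag{8}$$
To see this, choose a minimal node $u$ of $(\mathrm{An}(v)\cup\{v\})\setminus S_i$. Then $\mathrm{An}(u)\subseteq\mathrm{An}(v)\cap S_i$, and $w(\mathrm{An}(u)\setminus S_{i-1})\ge G$ because $u\notin S_i$.

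Taking $v=o$ in (8) shows that $J_1,\dots,J_k$ are nonempty, so $k\le R\le n$.

**Step 4: Round elimination.** In a *protocol*, Alice holds an instance and Bob holds $\theta$. In round $i$, Alice sends one of at most $2^C$ messages and Bob replies with $\ell_i$ bits. The output is the last reply, for which $\ell_k=1$.

**Lemma A.4.** *Assume (5), $\sum_{i<k}\ell_i\le L$ and $C=5nK$. On independent uniform $\tau$ and $\theta$, every $k$-round protocol has correlation at most $9/n^2$ with $f_\theta(\tau)$.*

*Proof.* A *$j$-protocol* is a deterministic protocol on $S_j$-instances that uses only rounds $j+1,\dots,k$. For $j=k$, it outputs a constant sign. Put $\lambda_j=w(S_k\setminus S_j)+\sum_{i>j}\ell_i$.

We claim that if $\tau$ is uniform and $\theta$ is independently uniform on a nonempty set $A$, then every $j$-protocol has correlation at most
$$\beta_j(A)=2(k-j)\sqrt{C2^{-G}}+2\,|S_k\setminus S_j|\left(\varepsilon+\frac{a\,2^{\lambda_j}}{|A|}\right).$$
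The proof is by downward induction on $j$. For $j=k$, the answer is an entry of the uniform sign table $\tau_o$, read at an address independent of that table. The correlation is zero.

For $j<k$, let $J=J_{j+1}$. Let $M$ be Alice's first message and $z$ Bob's reply, and condition on
$$\Gamma=(\tau_J,M,y_J,z).$$
The first two values impose a condition on $\tau$ alone. With those fixed, the last two impose a condition on $\theta$ alone. Hence, given $\Gamma$, the two inputs remain independent. The parameter $\theta$ is uniform on some $A_\Gamma\subseteq A$, and $\tau$ has its law conditioned only on $(\tau_J,M)$. For a fixed string $b$, define
$$d(\tau_J,M,b)=\mathrm{TV}\big(\mathrm{law}(\tau[b]\mid\tau_J,M),U\big).$$

For each value of $\Gamma$, build a new protocol as follows. On an $S_{j+1}$-instance $\tau'$, Alice samples $\tau$ conditioned on $(\tau_J,M)$ and on $\tau[y_J]=\tau'$. If this event is impossible, she behaves arbitrarily. The players then run the remaining rounds, or output $z$ if none remain.

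This is a mixture of $(j+1)$-protocols. With $\theta$ uniform on $A_\Gamma$ and $\tau'$ uniform, its correlation is at most $\beta_{j+1}(A_\Gamma)$. If instead $\tau'$ has the conditional law of $\tau[y_J]$, then by (7) it reproduces the original conditional correlation. Changing the law of $\tau'$ changes the correlation by at most $2d$. The original correlation is thus at most
$$2\,\mathbb E\,d(\tau_J,M,y_J)+\mathbb E\,\beta_{j+1}(A_\Gamma). \tag{9}$$

We bound the two terms in turn. The law of $y_J$ given $\tau$ depends only on $\tau_J$. Since $0\le d\le1$, replacing $y_J$ by an independent uniform string $b$ changes $\mathbb E\,d$ by at most the bound in Lemma A.2. Given $\tau_J$, the other table entries are independent. By (8), each is retained in $\tau[b]$ with probability at most $2^{-G}$. Lemma A.3 then yields
$$\mathbb E\,d(\tau_J,M,y_J)\le\sqrt{C2^{-G}}+|J|\left(\varepsilon+\frac{a\,2^{w(J)}}{|A|}\right).$$
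For the second term, fix $\tau$. The sets $A_\Gamma$ partition $A$ into at most $2^{w(J)+\ell_{j+1}}$ parts, so (6) gives
$$\mathbb E\big[2^{\lambda_{j+1}}/|A_\Gamma|\big]\le2^{\lambda_j}/|A| .$$
Substituting both estimates in (9), and using $w(J)\le\lambda_j$, proves the claim.

Finally, take $j=0$ and $A=\Theta$. Since $\lambda_0\le R+L+1$, condition (5) gives
$$a\,2^{\lambda_0-n}\le n^62^{2R+L+1-n}\le2n^{-4}\le n^{-3},\qquad C2^{-G}\le5n^{-6}.$$
As $k\le n$ and $|S_k|\le n$, we conclude that $\beta_0(\Theta)\le(2\sqrt5+4)/n^2\le9/n^2$. ∎

**Step 5: Eliminating the feature maps.** We use three standard facts, with signs taken in $\{-,0,+\}$.

1. A collection of $r$ linear forms on $\mathbb R^K$ realizes at most $\sum_{j\le K}2^j\binom rj\le(2r+1)^K$ sign vectors. This is the face bound for hyperplane arrangements.
2. For a real matrix $D$, the signs of its square minors determine the set $\{\operatorname{sgn}(D\psi):\psi\in\mathbb R^K\}$. Indeed, they identify a set of columns forming a basis of the column space. The signs of the maximal minors in those columns form a chirotope, which determines the covectors (Björner et al., 1999, Chapter 3).
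3. If $q\ge p$, then $q$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8edq/p)^p$ sign vectors (Warren, 1968; for this form, see Alon, 1995).

For weights whose parameters satisfy (5), define the *menu* of step $i$ by
$$\mathcal Q_i=\Big\{\theta\mapsto\operatorname*{argmax}_u\,\langle W_{i,u}(\theta),\psi\rangle\ :\ \psi\in\mathbb R^K\Big\}.$$
Let $D_i$ be the matrix with rows $W_{i,u}(\theta)-W_{i,u'}(\theta)$, indexed by $(\theta,u,u')$. Since $\ell_i\le n$, it has at most $8^n$ rows. The vector $\operatorname{sgn}(D_i\psi)$ determines the menu item of $\psi$, by a rule that does not involve the weights. Fact 1 therefore gives $|\mathcal Q_i|\le2^{5nK}$.

Call $\mathcal Q=(\mathcal Q_1,\dots,\mathcal Q_k)$ a *menu system*. A *strategy* selects an item of $\mathcal Q_i$ as a function of $z_{<i}$, and receives its value at $\theta$ as $z_i$. Define
$$\mathrm{val}_{\mathcal Q}(\tau)=\max_{\text{strategies}}\ \mathbb E_\theta[z_kf_\theta(\tau)]\in[-1,1].$$
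Alice can follow an optimal strategy for her instance by sending the indices of menu items. Lemma A.4 gives
$$\mathbb E_\tau\,\mathrm{val}_{\mathcal Q}(\tau)\le9/n^2. \tag{10}$$
On each fixed $x$, a chain follows one strategy. Hence, for any list and any feature maps, a chain with menu system $\mathcal Q$ has correlation at most
$$2^{-8n}\sum_{x\in\mathcal X}\mathrm{val}_{\mathcal Q}(\tau^x). \tag{11}$$

**Step 6: Sampling the list.** We now count menu systems. Condition (5) implies $k\le n$ and $K\le2^n$, so there are at most $n2^n(n+1)^n$ choices of $k$, $K$ and the step lengths. Fix one such choice.

By Fact 2, $\mathcal Q_i$ is determined by the signs of the square minors of $D_i$. There are at most $q=2^{2\cdot8^n}$ minors. Each is a polynomial of degree at most $2^n$ in the weights of step $i$, which have at most $p=8^n$ real coordinates. After padding with dummy variables and polynomials, Fact 3 bounds the number of possible menus by
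$$(8e\,2^nq/p)^p\le q^p=2^{2\cdot64^n}.$$
For large $n$, there are consequently at most $2^{2^{7n}}$ menu systems in total.

Choose the $2^{8n}$ instances $\tau^x$ independently and uniformly. For a fixed menu system, (10) and Hoeffding's inequality show that (11) exceeds $10/n^2$ with probability at most $\exp(-2^{8n}/(2n^4))$. For large $n$,
$$2^{2^{7n}}\exp\big(-2^{8n}/(2n^4)\big)<1 .$$
Thus some list works for all menu systems simultaneously. On that list, every chain satisfying (5) has correlation at most $10/n^2\le1/n$. ∎

### A.4. Theorem 5.1: The ICL Algorithm

**Part (a).** Number the nodes $1,\dots,k+1$ and let $z_i=y_i$. For a sign vector $u$, let $\phi_i(x,u)$ be the one-hot encoding of the label $\tau^x_i(u)$. Extend it to real arguments by
$$\phi_i(x,z)=\sum_u\max\{0,1-\|z-u\|_2\}\,\phi_i(x,u). \tag{12}$$
Distinct sign vectors are at distance at least 2, so the open unit balls around them are disjoint. The extension is therefore 1-Lipschitz and has norm at most 1.

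Run GD from zero, with step size $1/N$, on $\frac12\sum_{j\le N}\|W_i\phi_i(x^{(j)},z^{(j)}_{<i})-z_i^{(j)}\|^2$. If label $\sigma$ occurs $N_\sigma$ times, its column after $t$ iterations is
$$\big(1-(1-N_\sigma/N)^t\big)\,\mathrm{Ext}_i(\theta,\sigma).$$
Hence $\|W_i\|_2\le\sqrt{sw}\le n^4$. In the limit, columns of observed labels are exact and all others are zero.

The prediction is exact unless, at some step, the query's true label is absent from the demonstrations. Among $N+1$ exchangeable labels, at most $s$ occur exactly once. This event therefore has probability at most $s/(N+1)$ per step. The output always lies in $[-1,1]$, so the loss is at most 2. A union bound over the $k+1$ steps proves (a).

**Part (b).** Let $1\le B=n^{O(1)}$ be the regularity bound, and let $m=o(n/\log n)$ be the width. Fix the demonstration inputs and any other randomness used in training. The learned weights are then functions $W_i(\theta)$ of the target alone. We approximate the learned predictor by a chain.

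Put $\gamma=n^{-3}(2B^2)^{-k}$ and $Z=\gamma\mathbb Z\cap[-B^2,B^2]$. A point of $Z$ can be encoded by $O(\log n)$ bits, with spare codes repeating grid points. Thus all $m$ intermediate coordinates take $L=o(n)$ bits.

Consider all rows of all $W_i(\theta)$, together with all vectors $\phi_i(x,z)$ for which $z$ has coordinates in $Z$. These are $2^{O(n)}$ vectors of norm at most $B$. The Johnson–Lindenstrauss lemma (1984) gives a linear map $\Pi$ into dimension
$$K_0=O(nB^4/\gamma^2)=n^{O(1)}$$
that preserves their inner products to within $\gamma$.

Define $\tilde z_i$ recursively by computing $\langle\Pi\rho,\Pi\phi_i(x,\tilde z_{<i})\rangle$ for each row $\rho$ of $W_i(\theta)$. For $i<k$, round each result to a nearest point of $Z$. Leave the final scalar $\tilde z_k$ unrounded. Every coordinate is within $3\gamma$ of the corresponding coordinate of $W_i\phi_i(x,\tilde z_{<i})$.

Let $z_i$ now denote the outputs of the original learned predictor, and put $e_i=\|\tilde z_{\le i}-z_{\le i}\|_2$. Regularity gives
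$$e_0=0,\qquad e_i\le(1+B^2)e_{i-1}+3\gamma\sqrt n .$$
It follows that $|\tilde z_k-h(x)|\le3\gamma\sqrt n\,(2B^2)^k\le1/n$.

For each $t\in[-1,1]$, the steps $\tilde z_1,\dots,\tilde z_{k-1},\operatorname{sign}(\tilde z_k-t)$ form a $(k,L,K_0+1)$-chain, with ties resolved as in Definition 2.1. Here $G_k=\lceil\sqrt n\,\rceil$ and $R=kG_k$, so (5) holds for large $n$. By Theorem 4.1, each of these chains has correlation at most $1/n$.

Averaging $\operatorname{sign}(r-t)$ over uniform $t\in[-1,1]$ gives $\operatorname{clip}(r)$, the projection of $r$ onto $[-1,1]$. Since clipping is 1-Lipschitz,
$$\mathbb E_{\theta,x}\big[f_\theta(x)\operatorname{clip}(h(x))\big]\le2/n .$$
For $f\in\{\pm1\}$ we also have
$$\tfrac12(h-f)^2\ge\tfrac12(\operatorname{clip}(h)-f)^2\ge\tfrac12-f\operatorname{clip}(h).$$
The loss averaged over $\theta$ and $x$ is thus at least $1/2-2/n$, for every value of the fixed randomness. Averaging over that randomness, and bounding the maximum over $\theta$ below by the mean, proves (b). ∎

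**Sharpness of the width.** Encode each block of $\lfloor\log n\rfloor$ bits of $\theta$ as an even integer in $[0,2n]$. A first step with a constant feature writes these $O(n/\log n)$ coordinates. Distinct encodings are at distance at least 2, so (12) extends the second-step feature of Proposition 3.1(a) to a 1-Lipschitz map. The resulting two-step predictor is exact and $n^{O(1)}$-regular.
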